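# Worst-case delays for the oscillatory instability of randomly connected recurrent networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transmission delays can make large random networks oscillate. The threshold is known when all connections share one delay, but unequal delays prevent the reduction to eigenmodes on which that calculation rests. Here we study the linear stability of large rate networks with Gaussian couplings and reciprocal correlation $-1<\tau<1$. The delays vary between connections, are fixed independently of the couplings, and grow at most linearly with network size. We prove that, among all arrangements with round-trip times at most $2D$, the common delay $D$ has the lowest critical coupling. A bound on the mean delay gives no such guarantee: a vanishing fraction of delayed connections can lower the critical coupling if and only if $\tau<-1/2$, and one slow axon then suffices. When all units see the same bounded distribution of round-trip times, we obtain the exact threshold.

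## I. INTRODUCTION

The stability of a large disordered network can often be read from the spectrum of its coupling matrix [1,2]. This remains true when all interactions have the same delay, because each eigenvalue then yields a scalar characteristic equation [3,4]. In this way Bimbard, Ledoux and Ostojic [5] found that delayed, partially anti-symmetric couplings make a continuum of modes unstable at non-zero frequency, and they computed the corresponding phase diagram.

In a real network the delays differ between connections, and often only a bound on them is known. Does the phase diagram of Ref. [5] say anything about such a network, or can unequal delays produce an instability sooner? For a general matrix they can. The two-unit network with couplings $k\left(\begin{smallmatrix}1&1\\-1&-1\end{smallmatrix}\right)$ is stable for every common delay. If only its second column is delayed, a characteristic equation is $1+\lambda=k(1-e^{-\lambda D})$, which has a positive root for large $k$.

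Here we show that large Gaussian networks behave differently, provided the delays do not depend on the couplings. The instability line of Ref. [5] is the exact worst case over all delay matrices with round-trip times at most $2D$ (Theorem 1). We then find the exact worst case when the delays are long but rare, where a localized instability appears (Theorem 2). Finally, we compute the threshold when all units see the same bounded distribution of round-trip times (Theorem 3).

## II. NETWORK MODEL

We consider $N$ rate units obeying

$$\dot x_i(t)=-x_i(t)+\sum_{j=1}^N J_{ij}\tanh x_j(t-D_{ij}).\tag{1}$$

The couplings are centered and jointly Gaussian, with variance $g^2/N$. For $i\ne j$, the entries $J_{ij}$ and $J_{ji}$ have correlation $\tau\in(-1,1)$, denoted $\tau_s$ in Ref. [5]. The couplings are otherwise independent.

The delays are deterministic, may depend on $N$, and satisfy $0\le D_{ij}\le N$. We call $S_{ij}=D_{ij}+D_{ji}$ the *round-trip time*. The parameters $g$ and $\tau$ are fixed, and "with high probability" refers to $N\to\infty$. Brackets $\langle\cdot\rangle$ denote averages over units, and $C$ denotes constants independent of $N$.

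The fixed point $x=0$ has a mode proportional to $e^{\lambda t}$ when

$$\det[1+\lambda-gW(\lambda)]=0,\qquad W_{ij}(\lambda)=g^{-1}J_{ij}e^{-\lambda D_{ij}}.\tag{2}$$

We call the network *stable* if all roots have negative real part, and *unstable* if some root has positive real part.

The matrices $W(\lambda)$ generally have no common eigenbasis, so we work at one frequency at a time. For $\lambda=i\omega$,

$$\mathbb E|W_{ij}|^2=\frac1N,\qquad \mathbb E\,W_{ij}W_{ji}=\frac{\rho_{ij}}N\quad(i\neq j),\qquad \rho_{ij}=\tau e^{-i\omega S_{ij}}.$$

The self-consistent equation for the diagonal of $(\zeta-W)^{-1}$ is

$$\frac1{r_i}=\zeta-\frac1N\sum_j\rho_{ij}r_j .\tag{3}$$

For $0<\delta<1$, call $\zeta\in\mathbb C$ *$\delta$-safe at frequency $\omega$* if there are non-zero $r_1,\dots,r_N$ that satisfy each equation (3) with error at most $\delta^3/4$, and

$$\max_i|r_i|\le1/\delta,\qquad \langle|r|^2\rangle^{1/2}\le1-\delta .$$

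To pass from this condition to finite networks, we use a theorem of Bandeira, Boedihardjo and van Handel [6]. Let $X=A_0+\sum_k\gamma_kA_k$, with Hermitian $d\times d$ coefficients and independent standard real Gaussians $\gamma_k$. Let

$$X_{\rm free}=A_0\otimes1+\sum_kA_k\otimes(\ell_k+\ell_k^*),$$

where the $\ell_k$ are the creation operators of the full Fock space, so that $\ell_k^*\ell_l=\delta_{kl}$. Put $\sigma^2=\|\sum_{k\ge1}A_k^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $X$. Then, with probability at least $1-e^{-t^2}$, every eigenvalue of $X$ lies within

$$C\left[(v\sigma)^{1/2}(\log d)^{3/4}+vt\right]\tag{4}$$

of the spectrum of $X_{\rm free}$, where $C$ is universal.

**Lemma 1.** *If $\zeta$ is $\delta$-safe at $\omega$ and $N\ge N_0(\delta)$, then $\|(\zeta-W(i\omega))^{-1}\|\le4\delta^{-3}$ with probability at least $1-e^{-\sqrt N}$.*

*Proof.* Write $W(i\omega)=\sum_k\gamma_kB_k$, and set

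$$L=\sum_kB_k\otimes\ell_k,\qquad M=\sum_kB_k\otimes\ell_k^*,\qquad R=\mathrm{diag}(r_i),$$

identifying $R$ with $R\otimes1$. We have the factorization

$$(1-MR)R^{-1}(1-RL)=R^{-1}+MRL-L-M.\tag{5}$$

The relations $\ell_k^*\ell_l=\delta_{kl}$ give $\|RL\|^2=\|\mathbb E\,W^*R^*RW\|=\langle|r|^2\rangle$, and likewise $\|MR\|^2=\langle|r|^2\rangle$. The left side of (5) therefore has an inverse of norm at most $\delta^{-3}$.

Next, $MRL=\mathbb E\,WRW$ is diagonal. Its entries are $N^{-1}\sum_j\rho_{ij}r_j$, up to an error of at most $2/(\delta N)$ due to $J_{ii}$. For large $N$, the right side of (5) thus differs from $\zeta-L-M$ by at most $\delta^3/2$ in norm. Hence $\|(\zeta-L-M)^{-1}\|\le2\delta^{-3}$.

Apply (4) with $t=N^{1/4}$ to

$$X=\begin{pmatrix}0&\zeta-W\\(\zeta-W)^*&0\end{pmatrix}.$$

Here $\sigma=1$, $v=O(N^{-1/2})$, and $X_{\rm free}$ has no spectrum in $(-\delta^3/2,\delta^3/2)$. The distance (4) tends to zero, which proves the lemma. ∎

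**Lemma 2.** *Suppose that $t(1+i\omega)$ is $\delta$-safe at $\omega$ for all real $\omega$ and all $t\ge1/g$. For $N\ge N_0(\delta,g)$, the network is stable with probability at least $1-e^{-\sqrt N/2}$.*

*Proof.* Except with probability $2N^2e^{-N/2}$, all $|J_{ij}|\le g$. Then $\|W(\lambda)\|\le N$ for $\operatorname{Re}\lambda\ge0$, and $\|\partial_\omega W(i\omega)\|\le N^2$.

The matrix $t(1+i\omega)-W(i\omega)$ is therefore invertible when $t|1+i\omega|>N$. On the remaining set of pairs $(t,\omega)$ it is $O(N^2)$-Lipschitz. Lemma 1, applied on an $N^{-3}$-net of $O(N^8)$ points, shows that it is invertible there too.

Consequently $\det[1+\lambda-g'W(\lambda)]$ has no imaginary zero for any $g'\in[0,g]$. Its zeros in the right half-plane satisfy $|1+\lambda|\le gN$. By the argument principle their number does not depend on $g'$, and there are none at $g'=0$. ∎

## III. PHASE DIAGRAM

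For complex $|\rho|<1$, define the ellipse $\mathcal E(\rho)=\{u+\rho\bar u:|u|\le1\}$. Its extent in the direction $\beta$ is

$$\max_{\mu\in\mathcal E(\rho)}\operatorname{Re}(e^{-i\beta}\mu)=|1+\rho e^{-2i\beta}|.\tag{6}$$

By the elliptic law [7,8], the empirical eigenvalue distribution of $J$ converges to the uniform law on $g\mathcal E(\tau)$. Without delays the critical coupling is $1/(1+\tau)$. With a common delay $D$, it is given by the first contact of the ellipse with the curve $\mu(\omega)=(1+i\omega)e^{i\omega D}$ [5]:

$$g_c(\tau,D)=\inf\{g>0:\ \mu(\omega)\in g\mathcal E(\tau)\text{ for some real }\omega\}.$$

**Theorem 1.** *Let $D>0$ and $g<g_c(\tau,D)$. For $N\ge N_0(g,\tau,D)$ and each deterministic delay matrix with all $S_{ij}\le2D$, the network is stable with probability at least $1-e^{-\sqrt N/2}$. If instead $g>g_c(\tau,D)$, the network with all $D_{ij}=D$ is unstable with high probability.*

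The second statement is the instability of Ref. [5]. The first assumes no regularity of the delay matrix, so Eq. (3) cannot be solved explicitly. We show instead that every point outside the convex hull of the ellipses $\mathcal E(\rho_{ij})$ is safe.

**Lemma 3.** *Suppose that, for some real $\beta$ and $h$,*

$$\kappa:=\operatorname{Re}(e^{-i\beta}\zeta)>h\ge\max_{i,j}|1+\rho_{ij}e^{-2i\beta}|.$$

*Then Eq. (3) has an exact solution with*

$$|r_i|\le\frac2\kappa,\qquad 1-\langle|r|^2\rangle^{1/2}\ge\frac{\kappa-h}{2(\kappa+1)}.$$

*In particular, if $\kappa\ge1/g$ and $h\le\theta\kappa$ with $\theta<1$, then $\zeta$ is $\delta$-safe for $\delta=(1-\theta)/(2+2g)$.*

*Proof.* Multiplying $\zeta$, $r_i$ and $\rho_{ij}$ by $e^{-i\beta}$, $e^{i\beta}$ and $e^{-2i\beta}$ respectively, we may assume $\beta=0$. For every complex $y$,

$$-\operatorname{Re}(\rho_{ij}y)=\operatorname{Re}y-\operatorname{Re}[(1+\rho_{ij})y]\ge\operatorname{Re}y-h|y|.\tag{7}$$

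Let $K$ be the closed disk $\{y:\operatorname{Re}y\ge\kappa|y|^2/2\}$, whose diameter is $[0,2/\kappa]$. On $K$, the right side of (7) is at least $-h^2/(2\kappa)\ge-\kappa/2$. For $r\in K^N$, the right side of (3) therefore has real part at least $\kappa/2$, so its reciprocal lies in $K$. Brouwer's theorem gives a solution in $K^N$.

Put $q=\langle|r|^2\rangle^{1/2}$ and $c=\min_i\operatorname{Re}(1/r_i)\ge\kappa/2$. Since $\operatorname{Re}r_j\ge c|r_j|^2$, Eqs. (3) and (7) give

$$c(1-q^2)\ge\kappa-hq .$$

If $q\ge1$, this implies $hq\ge\kappa(1+q^2)/2\ge\kappa q$, a contradiction. Thus $q<1$, and (3) gives $c\le\kappa+1$. It follows that $1-q^2\ge(\kappa-h)/(\kappa+1)$, which yields the claim. ∎

Two simple cases follow by taking $\beta=\arg\zeta$ and $h=1+|\tau|$. First, every $|\zeta|\ge3$ is $\delta$-safe for all $\delta\le1/8$. Second, for $g<1/(1+|\tau|)$ the network is stable with high probability whatever the delays. In particular, delays never lower the threshold when $\tau\ge0$.

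To reach $g_c$, the direction $\beta$ must be adapted to the curve $\mu(\omega)$.

*Proof of Theorem 1.* Define

$$\beta(\omega)=\arctan\frac{D\omega}{1+D},\qquad\alpha(\omega)=\beta(\omega)+\omega D,\qquad w(\alpha)=|1+\tau e^{-2i\alpha}|.$$

Then $\alpha'>0$. Since $\mu'=ie^{i\omega D}(1+D+iD\omega)$, the number $e^{-i\alpha}\mu'$ is purely imaginary. Also define

$$H(\omega)=\operatorname{Re}(e^{-i\alpha}\mu)=\operatorname{Re}[e^{-i\beta}(1+i\omega)]=\frac{1+D+D\omega^2}{\sqrt{(1+D)^2+D^2\omega^2}}.$$

Differentiation with respect to $\omega^2$ shows that $H$ increases from $1$ to $\infty$ on $\omega\ge0$.

We claim that

$$g_c\,w(\alpha(\omega))\le H(\omega)\qquad\text{for all real }\omega.\tag{8}$$

Let $g_1$ be the minimum of $H(\omega)/w(\alpha(\omega))$, attained at $\omega_1$. By (6), some $\mu_1\in g_1\mathcal E(\tau)$ satisfies $\operatorname{Re}(e^{-i\alpha(\omega_1)}\mu_1)=H(\omega_1)$. The function

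$$\omega\mapsto\operatorname{Re}[e^{-i\alpha(\omega)}(\mu(\omega)-\mu_1)]$$

is non-negative and vanishes at $\omega_1$. Its derivative, $\alpha'\operatorname{Im}[e^{-i\alpha}(\mu-\mu_1)]$, also vanishes there. Hence $\mu(\omega_1)=\mu_1$, so $g_c\le g_1$, which proves (8).

Now let $g<g_c$, $t\ge1/g$ and $\omega\ge0$. In Lemma 3 take $\zeta=t(1+i\omega)$ and $\beta=\beta(\omega)$, so that $\kappa=tH(\omega)\ge1/g$. Because $0\le S_{ij}\le2D$, the angle $\beta(\omega)+\omega S_{ij}/2$ lies in $[0,\alpha(\omega)]$. It therefore equals $\alpha(\omega')$ for some $\omega'\in[0,\omega]$. Using (8) at this lower frequency,

$$|1+\rho_{ij}e^{-2i\beta}|=w(\alpha(\omega'))\le\frac{H(\omega')}{g_c}\le\frac{H(\omega)}{g_c}\le\frac g{g_c}\,\kappa .$$

Lemma 3 applies with $\theta=g/g_c$. Negative frequencies follow by conjugation, and Lemma 2 gives stability.

If $g>g_c$, choose $\omega$ with $\mu(\omega)$ in the interior of $g\mathcal E(\tau)$. The image of the half-plane $\operatorname{Re}\lambda>0$ under $(1+\lambda)e^{\lambda D}$ is open and meets that interior. By the elliptic law it contains an eigenvalue of $J$ with high probability. ∎

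## IV. LOCALIZED OSCILLATORY INSTABILITY

Theorem 1 involves the longest round trip. One might expect a few slow connections to be harmless in a large network. We now determine when this is true. Write $\tau=-a$ with $0<a<1$, and set

$$g_*=\min\left\{\frac1{1-a},\ \sqrt{\frac2a}\right\}.$$

This is below the undelayed threshold exactly when $2(1-a)^2<a$, that is, when $a>1/2$.

**Theorem 2.** *(i) If $g<g_*$, there is $\varepsilon=\varepsilon(g,a)>0$ such that the network is stable with high probability whenever*

$$N^{-2}\sum_{i,j}\min(D_{ij},1)\le\varepsilon .$$

*This covers both a mean delay at most $\varepsilon$ and at most $\varepsilon N^2$ delayed connections.*

*(ii) If $\sqrt{2/a}<g<1/(1-a)$, the undelayed network is stable with high probability. Set $D_{i1}=S$ for $i\ne1$, with fixed $S\ge S_0(g,a)$, and leave all other delays zero. Then, with high probability, there is a non-real root with positive real part. As $N\to\infty$ it converges in probability to a limit $\lambda_S$, and*

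$$\lim_{S\to\infty}S\lambda_S=\log U_0+i\pi,\qquad U_0=\tfrac12\left(\sqrt{1+4ag^2}-1\right)>1 .$$

*Unit 1 carries a fraction of the squared norm of this mode that stays bounded away from zero.*

*Proof.* Without delays, Eq. (3) has constant solutions given by $1/r_0=\zeta+ar_0$. Let $\operatorname{Re}\zeta\ge1/g$. The two roots have product $-1/a$ and are not purely imaginary, so exactly one has positive real part. For this root,

$$\frac1g\le\operatorname{Re}\zeta=\cos(\arg r_0)\left(\frac1{|r_0|}-a|r_0|\right).$$

Hence $|r_0|\le p$, where $p>0$ solves $1/p-ap=1/g$. Since $1/p-ap$ is decreasing,

$$p<1\iff g<\frac1{1-a},\qquad ap<\frac1g\iff g<\sqrt{\frac2a}.\tag{9}$$

The first equivalence and Lemma 2 show that the undelayed network is stable for $g<1/(1-a)$.

(i) We verify the hypothesis of Lemma 2. It suffices to treat $|\zeta|\le3$, and therefore $|\omega|\le3g$. Put

$$\rho_i=\frac1N\sum_j\rho_{ij},\qquad r_i=\frac1{\zeta-\rho_ir_0}.$$

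By (9), $b=1/g-ap$ is positive. Thus $|r_i|\le1/b$ for every unit, however slow its connections are.

We have $r_i-r_0=r_ir_0^2(a+\rho_i)$ and

$$|a+\rho_{ij}|\le(2+3g)\,[\min(D_{ij},1)+\min(D_{ji},1)].$$

It follows that $\langle|r-r_0|\rangle\le C\varepsilon$ and $\langle|r|^2\rangle\le p^2+C\varepsilon$, where $C$ depends only on $g$ and $a$. The error in Eq. (3) is $|N^{-1}\sum_j\rho_{ij}(r_j-r_0)|\le C\varepsilon$ for every $i$. Choose $\delta<\min(b,1-p,1/8)$ and then $\varepsilon$ small. Every required $\zeta$ is then $\delta$-safe.

(ii) Let $J'$ be $J$ with unit 1 removed. Let $\mathbf v$ and $\mathbf w^T$ be the first column and row of $J$ without $J_{11}$, and put $G=(1+\lambda-J')^{-1}$. By the Schur complement formula, wherever $G$ exists Eq. (2) is equivalent to

$$f_N(\lambda):=1+\lambda-J_{11}-e^{-\lambda S}\,\mathbf w^TG\mathbf v=0 .$$

Fix a closed disk in $\operatorname{Re}\lambda>0$. The matrix $J'$ belongs to our ensemble, with size $N-1$ and coupling $g\sqrt{1-1/N}$. Lemma 1 at $\omega=0$, with the constant solution $r_0$ and a finite net, gives $\|G\|\le C$ on the disk with high probability. The elliptic law then shows that $N^{-1}\operatorname{tr}G$ converges to the Cauchy transform of the ellipse. This transform equals $U(\lambda)/(ag^2)$ [7], where

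$$U(\lambda)=ag\,r_0\!\left(\frac{1+\lambda}g\right)=\tfrac12\left[\sqrt{(1+\lambda)^2+4ag^2}-(1+\lambda)\right].$$

Given $J'$, the form $\mathbf w^TG\mathbf v$ has mean $-ag^2N^{-1}\operatorname{tr}G$ and variance $O(\|G\|^2/N)$. With high probability its derivative in $\lambda$ is also bounded on the disk. Therefore, uniformly on the disk and in probability,

$$f_N(\lambda)\longrightarrow f(\lambda)=1+\lambda+U(\lambda)e^{-\lambda S}.\tag{10}$$

By (9), $U(0)=U_0=agp>1$. As $S\to\infty$, the function $f(y/S)$ converges locally uniformly to $1+U_0e^{-y}$, which has a simple zero at $y=\log U_0+i\pi$. Rouché's theorem gives the zero $\lambda_S$ of $f$, and then a zero of $f_N$ converging to it. The corresponding mode is $(1,\,e^{-\lambda S}G\mathbf v)$, whose second block has bounded norm. ∎

Equation (10) explains the mechanism. Anti-symmetry makes the rest of the network return an inhibitory echo to each unit, with static gain $U_0$. Once this gain exceeds the leak, a sufficiently delayed echo produces an oscillatory instability. At $\tau=-0.7$, the value illustrated in Ref. [5], one sufficiently slow axon lowers the threshold from $3.33$ to about $1.69$.

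## V. DISTRIBUTED ROUND-TRIP TIMES

We finally consider networks in which no unit is exceptional. Let $\nu$ be a probability measure with bounded support in $[0,\infty)$, and put $\hat\nu(\lambda)=\int e^{-\lambda s}\nu(ds)$. We assume that

$$\max_i\Big|\frac1N\sum_je^{-i\omega S_{ij}}-\hat\nu(i\omega)\Big|\longrightarrow0\tag{11}$$

uniformly for bounded $\omega$. Any such $\nu$ can be realized by spacing the units evenly on a ring and letting the delay be a suitable function of distance. Define $\rho(\lambda)=\tau\hat\nu(\lambda)$ and

$$g_\nu=\min_{\omega\in\mathbb R}\frac{|1+i\omega-\rho(i\omega)(1-i\omega)|}{1-|\rho(i\omega)|^2}.\tag{12}$$

For complex $u$, let $\Lambda(u)$ be the sum of the positive real parts of the roots of

$$1+\lambda=g\,[u+\rho(\lambda)\bar u].\tag{13}$$

Let $\Lambda_N$ be the same sum for Eq. (2). Roots are counted with multiplicity.

**Theorem 3.** *Assume (11). If $g<g_\nu$, the network is stable with high probability. For every $g>0$,*

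$$\frac{\Lambda_N}N\longrightarrow\frac1\pi\int_{|u|\le1}\Lambda(u)\,d^2u\qquad\text{in }L^1 .\tag{14}$$

*If $g>g_\nu$, this limit is positive, so the network is unstable with high probability.*

*Proof.* **Stability.** The inverse of $u\mapsto u+\rho\bar u$ is $z\mapsto(z-\rho\bar z)/(1-|\rho|^2)$. Thus $g<g_\nu$ implies that $\zeta=t(1+i\omega)$ lies outside $\mathcal E(\rho(i\omega))$ for all $\omega$ and all $t\ge1/g$.

On $|r|=1$, the polynomial $\rho r^2-\zeta r+1$ equals $r(\bar r+\rho r-\zeta)$, and so has winding number one. It has a unique root $r_0$ in the open unit disk. On the compact parameter set where $|\zeta|\le3$, we have $|r_0|\le1-\delta$ for some $\delta\in(0,1/8]$. By (11), the constant vector $r_i=r_0$ solves Eq. (3) with error $o(1)$, and Lemma 2 applies.

**Small singular values.** Fix $\omega$ and put $\zeta=(1+i\omega)/g$. Let $s_l$ be the singular values of $\zeta-W(i\omega)$, and let $n(t)$ be the expected fraction of them in $[0,t]$.

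Given the other rows, each row has the form $\mathbf m+\eta\,\Theta\gamma$. Here $\eta^2=(1-\tau^2)/N$, the matrix $\Theta$ is diagonal and unitary, and $\gamma$ is a standard real Gaussian vector. We absorb the excess variance of $J_{ii}$ into $\mathbf m$ and condition on it.

Let $d$ be the distance from this row to a complex subspace of codimension $k$ determined by the other rows. Let $P$ project onto the orthogonal complement of that subspace. The real-linear map $\gamma\mapsto P\Theta\gamma$ has squared singular values $q_l\in[0,1]$ with sum $k$. For $y>0$, Gaussian integration gives

$$\mathbb E\,e^{-yd^2}\le\prod_l(1+2y\eta^2q_l)^{-1/2}\le(1+2y\eta^2)^{-k/2}.$$

The negative moments of $d$ are therefore at most those of $\eta\chi_k$. In particular, $\mathbb E\,d^{-1/2}\le CN^{1/4}$ for $k\ge1$, and $\mathbb E\,d^{-2}\le CN/(k-2)$ for $k\ge3$.

A matrix of full row rank satisfies $\sum_ls_l^{-2}=\sum_id_i^{-2}$, where $d_i$ is the distance from row $i$ to the span of the others [9]. Applied to the whole matrix, this gives $\mathbb E\,s_{\min}^{-1/2}\le CN^{5/4}$, so $n(t)\le CN^{5/4}t^{1/2}$.

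We can also apply the identity after deleting $k=2+\lfloor tN\rfloor$ rows. Interlacing then gives

$$n(t)\le\frac kN+\frac{Ct^2N}{k-1}\le\frac2N+Ct,$$

a bound that is trivial if $k\ge N$. Use the first estimate for $t<N^{-5}$ and the second otherwise. This gives $n(t)\le Ct^{1/5}$ for $t\le1$. Since $\mathbb E\,N^{-1}\sum_ls_l^2=1+|\zeta|^2$, we conclude that, uniformly in $N$ and $\omega$,

$$\mathbb E\,\frac1N\sum_l\log^2s_l\le C(1+\omega^2).\tag{15}$$

**The determinant at fixed frequency.** Expand the expected normalized trace of a word in $W$ and $W^*$ by Wick's formula. The leading terms are walks that traverse each edge of a tree once in each direction. Each edge contributes $1/N$, $\rho_{ij}/N$ or $\bar\rho_{ij}/N$. Summing successively over leaves and using (11) replaces each $\rho_{ij}$ by $\rho=\rho(i\omega)$.

The limits are the moments of the free elliptic element $e$ with $\varphi(ee^*)=1$ and $\varphi(e^2)=\rho$, where $\varphi$ is the trace. Its Brown measure is uniform on $\mathcal E(\rho)$ [10], which means that

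$$\varphi(\log|\zeta-e|)=\frac1\pi\int_{|u|\le1}\log|\zeta-u-\rho\bar u|\,d^2u.\tag{16}$$

For bounded Lipschitz $\psi$, moment convergence and the Gaussian Poincaré inequality give $N^{-1}\sum_l\psi(s_l)\to\varphi(\psi(|\zeta-e|))$ in $L^2$. By (15) we may remove the truncation of the logarithm. Hence $N^{-1}\log|\det(\zeta-W)|$ converges in $L^1$ to (16).

**The sum of growth rates.** Suppose $F$ is analytic near the closed right half-plane and equals $1+O(|\lambda|^{-2})$ there. Bode's integral formula [11] states that

$$\frac1{2\pi}\int_{\mathbb R}\log|F(i\omega)|\,d\omega=\sum_{F(\lambda)=0,\ \operatorname{Re}\lambda>0}\operatorname{Re}\lambda .\tag{17}$$

It follows from the Poisson–Jensen formula at a real point $s$, on multiplying by $s$ and letting $s\to\infty$. With $\zeta=(1+\lambda)/g$ and $b_u=u+\rho(\lambda)\bar u$, we apply it to

$$F_N=\det(1-W/\zeta)\,e^{\operatorname{tr}W/\zeta},\qquad F_u=(1-b_u/\zeta)\,e^{b_u/\zeta}.$$

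Both $N^{-1}\operatorname{tr}W$ in the limit and the disk average of $b_u$ vanish. For each $\omega$, the variable $Y_N=N^{-1}\log|F_N(i\omega)|$ therefore converges in $L^1$ to the disk average of $\log|F_u(i\omega)|$.

We now justify integration over $\omega$. If $\|W\|\le|\zeta|/2$, then $|Y_N|\le\operatorname{tr}(W^*W)/(N|\zeta|^2)$, which has mean $|\zeta|^{-2}$. The standard Gaussian norm bound shows that the opposite event has probability at most $Ce^{-\omega^2/C}$. Also, (15) gives $\mathbb EY_N^2\le C(1+\omega^2)$. By Cauchy–Schwarz, $\mathbb E|Y_N|\le C/(1+\omega^2)$.

The disk average of $|\log|F_u||$ obeys the same bound, because $u\mapsto b_u$ has Jacobian at least $1-\tau^2$. Dominated convergence, Fubini's theorem and (17) now give (14).

If $g>g_\nu$, the point $1+\lambda$ is interior to $g\mathcal E(\rho(\lambda))$ for some imaginary $\lambda$. The same holds at a nearby $\lambda_0$ with positive real part. So $\lambda_0$ solves (13) for some $|u_0|<1$. By Rouché's theorem, $\Lambda(u)>0$ near $u_0$, and the limit in (14) is positive. ∎

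The value of $g_\nu$ depends on the whole distribution. Whether the delays lower the threshold at all depends on only two moments.

**Corollary.** *Let $\tau=-a<0$, and let the half round trip $T=S/2$ have mean $\bar D$ and variance $V$ under $\nu$. Put*

$$Q=\frac{4a(1+\bar D)^2}{(1+a)^2}+\frac{4aV}{1-a}.$$

*If $Q\le1$, then $g_\nu=1/(1-a)$. If $Q>1$, then $g_\nu<1/(1-a)$, and the minimum in (12) is attained only at non-zero frequencies.*

*Proof.* The ratio in (12) equals $1/(1-a)$ at $\omega=0$. Put $y=1-|\hat\nu(i\omega)|^2$. Squaring and expanding shows that the ratio is below $1/(1-a)$ exactly when

$$\Delta=(1+a)^2\omega^2-4a\,\mathbb E(\sin\omega T+\omega\cos\omega T)^2-\frac{a^2(3+a)}{1-a}y-a^2\omega^2y-\frac{a^4y^2}{(1-a)^2}$$

is negative. As $\omega\to0$, we have $y=4V\omega^2+O(\omega^4)$ and $\Delta/\omega^2\to(1+a)^2(1-Q)$. This settles the case $Q>1$.

For all $\omega$, we have $y\le4V\omega^2$ and $y\le2(1-\operatorname{Re}\hat\nu)=4\,\mathbb E\sin^2\omega T$. Since $T\ge0$, we also have

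$$(\sin\omega T+\omega\cos\omega T)^2\le\omega^2(1+T)^2-\omega^2\sin^2\omega T .$$

Together these give

$$\Delta\ge(1+a)^2(1-Q)\,\omega^2+y\left[a(1-a)\omega^2-\frac{a^4y}{(1-a)^2}\right].$$

If $Q\le1$, then $4aV\le(1-a)^3$, so $ay\le(1-a)^3\omega^2$. The bracket is then non-negative, and $\Delta\ge0$. ∎

Setting $V=0$ gives a closed form for the point at which the oscillatory instability of Ref. [5] meets the zero-frequency one:

$$\tau_s^c=-\left(1+D-\sqrt{D^2+2D}\right)^2 .$$

## VI. DISCUSSION

We have shown that the phase diagram for a common delay guarantees stability for every arrangement of shorter round trips that is fixed independently of the Gaussian couplings. The mean delay gives no comparable guarantee, for two reasons. For $\tau<-1/2$, one slow axon can create a localized unstable mode. For every $\tau<0$ and every positive mean delay, sufficient dispersion of the round trips lowers the threshold below its undelayed value, even when all units are equivalent.

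The closest earlier work is Ref. [5]. The related analytical thresholds for random systems [12–14] concern a delay, or a delay kernel, shared by the connections. Delay-independent criteria for arbitrary multiple delays [15] involve the matrix $|J_{ij}|$, whose spectral radius here is of order $g\sqrt N$, so they do not apply at fixed $g$. An analogue of Theorem 1 is known for consensus on undirected graphs [16], where it rests on the symmetric Laplacian structure. That only sums of delays along cycles matter is also known [17]. Under the assumptions of Theorem 3, the cycles of length two already determine the threshold and the total growth rate.

Dispersion of delays is often stabilizing [18]. For a scalar equation with negative feedback, a single delay is the worst case at fixed mean [19]. The opposite can happen here because anti-symmetry is itself stabilizing, and dispersion weakens it at non-zero frequencies by the factor $|\hat\nu(i\omega)|$.

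Several tools come from earlier work. Equations of the form (3) are standard for random matrices with correlation profiles [20,21]. The factorization (5) is in the spirit of Lehner's computation of norms of free operators [22], and the treatment of small singular values follows Tao and Vu [9]. The steps that handle arbitrary delay matrices are the convex-hull bound of Lemma 3 and the comparison between frequencies in Theorem 1.

The independence of delays and couplings cannot be dropped. Suppose only the negative couplings are delayed, by some $D>0$. The undelayed part is then a rank-one matrix with eigenvalue $g\sqrt{N/2\pi}$, plus a matrix of bounded norm. Near that eigenvalue the delayed part is exponentially small, so the network is unstable at every fixed $g>0$.

All our results concern linear stability, and we have not analyzed the nonlinear states above threshold. In particular, it remains open whether the localized mode of Theorem 2 saturates into a stable rhythm paced by a single unit.
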